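# The Price of Temporal Correlations in Differentially Private Continuous Data Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a user's data follow a Markov chain, the event-level privacy loss of a stream of private counts accumulates over time. Cao, Yoshikawa, Xiao and Xiong quantified this *temporal privacy leakage* and kept it below a level $\alpha$ by shrinking the budget of each release. Under strong correlation, this costs error of order $T/\alpha$ over $T$ releases. In this paper, we determine how much error is necessary. First, we construct an analogue of the binary tree mechanism for an arbitrary Markov chain. With a failure probability $\delta$, it releases all counts over $k$ states with error $O(\log(kT)\sqrt{\log(1/\delta)}/\alpha)$, however strong the correlation. Second, we show that the optimal error for $\delta=0$ is of order $\sqrt{T/\alpha}$. Third, for fixed $k$, we attain this rate with one mechanism that protects against all transition matrices at once. We prove matching lower bounds for arbitrary mechanisms. For infinite streams with a known chain, the mixing time takes the place of $T$.

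## 1 Introduction

A server holds the locations of $n$ users. At each of $T$ time points, it publishes the number of users at each of $k$ locations. Event-level differential privacy (DP) [2], [3] protects one user's location at one time. Cao et al. [1] showed that this protection erodes when the adversary knows a Markov chain describing the user's movements. They called a mechanism $\alpha$-DP$_{\mathcal T}$ if the resulting temporal privacy leakage never exceeds $\alpha$, and they achieved this by lowering the budgets of independent releases. They also observed that accuracy suffers badly under strong correlation. Example 1 suggests that the independence of the releases is partly to blame.

**Example 1.** Suppose that there are two locations and nobody moves. Independent releases must share the budget, so each count gets noise of scale $T/\alpha$. Reusing a single noise value of scale $1/\alpha$ gives the same privacy. However, reuse fails once users move, because it reveals every change in the counts. Slowly varying noise does not suffice either. Suppose that an idle user stays home, while an active user visits one of two shops at random at every step. Then the *variance* of the shop counts reveals whether the victim is active.

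The Markov Quilt Mechanism [5], applied to these counts, also adds independent noise. Chakrabarti et al. [6] tried Markov-correlated noise in a local model and reported no gain. To our knowledge, the best achievable accuracy under DP$_{\mathcal T}$ has not been determined. We address three questions:

- What noise *hides a Markov trajectory*? (Section 3)
- How accurately can counts be *released*, with or without knowledge of the chain? (Section 4)
- What error is *unavoidable*? (Section 5)

### 1.1 Contributions

First, we show that the paths of any Markov chain can be cut into $O(\log(kT))$ segments, each of which can be hidden among dummy segments. The dummies overlap very little in expectation. No mixing, stationarity or reversibility is needed.

Second, we obtain the optimal mean squared errors in Table 1. Correlated noise gives a quadratic gain for $\delta=0$ and an exponential gain for $\delta>0$.

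Third, we remove the need to know the correlations when $\delta=0$. Cao et al. left open how to choose a set of correlations that contains the adversary's knowledge [1, Section 3.5]. Within their Markov model and for fixed $k$, one can take *all* transition matrices and lose only a constant factor.

Finally, we prove lower bounds for all mechanisms, including offline ones, using chains with three states.

**Table 1.** Mean squared error per count, for the worst-case chain. Here $T$ is large, $3\le k\le T^{O(1)}$, $T^{-1/2}\le\alpha\le1$ and $n\ge T/\alpha$.

| | $\delta=0$ | $T^{-O(1)}\le\delta\le\alpha^2/4$ |
|---|---|---|
| Independent releases, as in [1] | $\Theta(T^2/\alpha^2)$ | $\Omega(T/\alpha^2)$ |
| Best mechanism, known chain | $\Theta(T/\alpha)$ | $\Theta(\log^2T\,\log(1/\delta)/\alpha^2)$ |
| Best mechanism, unknown homogeneous chains, fixed $k$ | $\Theta(T/\alpha)$ | open |

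## 2 Preliminaries

### 2.1 Differential Privacy

For random vectors $U$ and $V$, we write $U\approx_{\epsilon,\delta}V$ if
$$\Pr[U\in E]\le e^\epsilon\Pr[V\in E]+\delta$$
for every measurable $E$, and the same holds with $U$ and $V$ exchanged. We write $U\preceq_\epsilon V$ for the one-sided relation $\Pr[U\in E]\le e^\epsilon\Pr[V\in E]$.

Both relations are preserved by taking mixtures and by adding an independent vector to both sides. For $\epsilon\le1$, chaining a bounded number of relations multiplies $\epsilon$ and $\delta$ by constants. Throughout, $\alpha,\epsilon\in(0,1]$, $\delta\le1/2$ and $k,T\ge2$. Constants hidden in $O(\cdot)$ are absolute.

### 2.2 Problem Setting

A *cell* is a pair $(t,a)$ of a time and a state. For a path $x$, let $\mathbf 1_x$ be the indicator vector of the cells it visits. A database $D$ consists of trajectories $x^1,\dots,x^n\in[k]^T$, and its counts are $h(D)=\sum_i\mathbf 1_{x^i}$. The mean squared error of a mechanism is
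$$\mathrm{MSE}(\mathcal M)=\sup_{D,t,a}\ \mathbb E\big(\mathcal M(D)(t,a)-h(D)(t,a)\big)^2 .$$

**Definition 1 (Temporal Correlations).** A *chain* on a time interval is a sequence of $k\times k$ stochastic matrices that lead either forward or backward in time. A *run* from a cell is the random path of the chain from that cell to the end of the interval. A *model* consists of one forward and one backward chain on $[T]$. Given $X_t=a$, the trajectory $X$ consists of independent forward and backward runs from $(t,a)$. We denote its law by $\nu_{t,a}$.

Every Markov chain, with any initial law and time-varying transitions, defines a model. A model is *homogeneous* if it uses one forward matrix $P^F$ and one backward matrix $P^B$. This is the setting of [1].

**Definition 2 ($(\alpha,\delta)$-DP$_{\mathcal T}$).** A mechanism $\mathcal M$ is $(\alpha,\delta)$-DP$_{\mathcal T}$ for a model if, for every user $i$, all trajectories $D_{-i}$ of the other users, and all $t,a,b$,
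$$\mathcal M(D_{-i},X)\approx_{\alpha,\delta}\mathcal M(D_{-i},Y),\qquad X\sim\nu_{t,a},\quad Y\sim\nu_{t,b}.$$

For $\delta=0$ this is the $\alpha$-DP$_{\mathcal T}$ of [1], except that the mechanism may now correlate its coins across time.

All our mechanisms output $h(D)+Z$, where $Z$ has mean zero and is independent of the data. They therefore run online. Their MSE is the largest variance of a coordinate of $Z$, which we call the *variance* of $Z$.

## 3 Hiding a Markov Trajectory

### 3.1 Decomposing a Chain

A run could be hidden among a random number of dummy runs from the same cell. But every cell may be the adversary's target, and dummies started at all cells pile up. We therefore stop the dummies wherever they become crowded, and start a sparser family from those cells.

**Algorithm 1: Decompose a chain.**

1. Let $S_1$ be the set of all cells.
2. For $j=1,2,\dots$, while $S_j\neq\emptyset$, set $S_{j+1}=\emptyset$ and process the cells $v$ in the chain's time order:
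   - Compute the load $\ell(v)=\mathbf 1[v\in S_j]+\sum_u m_j(u)P(u,v)$. Here $u$ ranges over the cells one step before $v$, and $P(u,v)$ is the transition probability.
   - If $\ell(v)\ge2$, put $v$ in $S_{j+1}$ and set $m_j(v)=0$. Otherwise set $m_j(v)=\ell(v)$.
3. Return the nonempty sets $S_1,\dots,S_L$.

A *level-$j$ segment* from $u\in S_j$ is a run from $u$, stopped at its first visit to $S_{j+1}$ if there is one. That cell is the segment's *exit*. The exit is recorded but does not belong to the segment. In particular, if $u\in S_{j+1}$, the segment is empty and its exit is $u$.

**Theorem 1.** *For every chain on $w$ time points, $L\le1+\log_2(kw)$. Moreover, for every level $j$ and cell $v$,*
$$\sum_{u\in S_j}\Pr[\text{the level-}j\text{ segment from }u\text{ contains }v]<2 .$$

Every run splits into at most one segment per level, since the exit at one level is a starting cell of the next.

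**Example 2.** On a single deterministic path, $S_j$ consists of the multiples of $2^{j-1}$. For $w=15$, the run from time 3 splits into $\{3\}$, $\{4,\dots,7\}$ and $\{8,\dots,15\}$. These are the dyadic intervals of the binary tree mechanism [2], [3].

### 3.2 Dummy Segments

**Algorithm 2: Generate noise for a chain.**

1. Run Algorithm 1.
2. For each $j$ and each $u\in S_j$, draw an independent count $N_{j,u}$ by one of two rules:
   - (a) $N=\max\{0,\lfloor B+G\rfloor\}$, where $G\sim\mathcal N(0,\sigma^2)$, $\sigma^2=8L\ln(4/\delta)/\epsilon^2$ and $B=\sigma\sqrt{2\ln(4L/\delta)}$.
   - (b) $\Pr[N=m]\propto e^{-\epsilon m/L}$ for $m=0,1,2,\dots$.
3. Draw $N_{j,u}$ independent level-$j$ segments from each $u\in S_j$. Let $F$ be the sum of all their indicator vectors.
4. Return $Z=F-\mathbb EF$.

**Theorem 2.** *Let $Y$ be a run from any cell, independent of $Z$.*

*(a) Under rule (a), $Z+\mathbf 1_Y\approx_{\epsilon,\delta}Z$, and $Z$ has variance $O(L^2\log(1/\delta)/\epsilon^2)$.*

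*(b) Under rule (b), $Z+\mathbf 1_Y\preceq_\epsilon Z$, and $Z$ has variance $O(L^3/\epsilon^2)$.*

The proof shows that adding a real run has the same law as increasing at most $L$ of the counts by one.

**Complexity.** Algorithm 1 takes $O(k^2wL)$ time. Algorithm 2 simulates $O(kwL\cdot\mathbb EN)$ transitions in expectation.

### 3.3 From One-Sided to Two-Sided Privacy

Theorem 2(b) is one-sided because a dummy count cannot be negative. Although Gaussian noise alone never gives pure DP, it supplies the missing inequality.

**Lemma 1.** *Let $Y$ be a random path on at most $w$ time points, independent of $Z$. Suppose that $Z$ has an independent summand with i.i.d. $\mathcal N(0,w/\epsilon)$ coordinates. If $Z+\mathbf 1_Y\preceq_\epsilon Z$ and $Z-\mathbf 1_Y\preceq_\epsilon Z$, then $Z\preceq_{2\epsilon}Z+\mathbf 1_Y$.*

Given a family of chains, call a random path *composite* if it is a mixture of concatenations of at most four independent runs of these chains.

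**Corollary 1.** *Suppose that each chain of a family has at most $w$ time points, and each time point belongs to at most $K$ chains. There is a mean-zero noise $Z$ such that $Z+\mathbf 1_Y\approx_{\epsilon,\delta}Z$ for every independent composite path $Y$ on at most $w$ time points. Its variance is*
$$O\!\Big(\frac{K\log^2(kw)\log(1/\delta)}{\epsilon^2}\Big)\ \text{ if }\delta>0,\qquad O\!\Big(\frac w\epsilon+\frac{K\log^3(kw)}{\epsilon^2}\Big)\ \text{ if }\delta=0 .$$

## 4 Releasing Counts under Temporal Correlations

### 4.1 Known Correlations

**Theorem 3.** *For every model, there is an $(\alpha,\delta)$-DP$_{\mathcal T}$ mechanism with*
$$\mathrm{MSE}=O\!\Big(\frac{\log^2(kT)\log(1/\delta)}{\alpha^2}\Big)\ \text{ if }\delta>0,\qquad \mathrm{MSE}=O\!\Big(\frac T\alpha+\frac{\log^3(kT)}{\alpha^2}\Big)\ \text{ if }\delta=0 .$$

Bayesian DP [8] also lets the adversary know some of the victim's own data. The method covers this adversary too.

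**Corollary 2.** *Suppose that the victim follows a known Markov chain on $[T]$. One mechanism satisfies Definition 2 even after conditioning on the victim's states at any set of other times, whenever both conditioning events have positive probability. Its MSE is as in Theorem 3, with the terms containing logarithms multiplied by $k\log T$.*

### 4.2 Unknown and Personalized Correlations

In [1], each user has their own transition matrices, and the server must know them. The next mechanism needs only $k$, $T$ and $\alpha$. Write $C$ for a sufficiently large absolute constant.

**Algorithm 3: Release counts without knowing the chain.**

1. Set $\epsilon=\alpha/6$, $s=Ck^4\sqrt{T/\epsilon}$, $s'=Ck^6\log T/\epsilon$ and $s_j=2^{-j/2}s+s'$.
2. For each state $b$, each dyadic interval $I\subseteq[T]$ of length $2^j$, each $q\le2k$ and each residue $c$ modulo $q$, draw an independent Laplace variable of scale $s_j$. Add it to all counts $(t,b)$ with $t\in I$ and $t\equiv c\pmod q$.
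3. Add independent $\mathcal N(0,T/\epsilon)$ noise to every count.

**Theorem 4.** *Algorithm 3 is $(\alpha,0)$-DP$_{\mathcal T}$ for all homogeneous models on $k$ states simultaneously, so different users may have different models. It has*
$$\mathrm{MSE}=O\big(k^9T/\alpha+k^{13}\log^3T/\alpha^2\big).$$

Intuitively, a chain with $k$ states can oscillate for a long time only at frequencies close to rationals with small denominators. Step 2 covers those frequencies at every time scale.

### 4.3 Infinite Streams

A model on all positive times has *mixing time at most $\tau$* if any two rows of any product of $\tau$ consecutive forward matrices are within total variation distance $1/2$, and likewise for the backward matrices.

**Theorem 5.** *For every such model, there is an online $(\alpha,\delta)$-DP$_{\mathcal T}$ mechanism for the infinite stream with*
$$\mathrm{MSE}=O\!\Big(\frac{\log^2\!\big(k\tau\ln(2/\delta)\big)\log(1/\delta)}{\alpha^2}\Big)\ \text{ if }\delta>0,\qquad \mathrm{MSE}=O\!\Big(\frac\tau\alpha+\frac{k\log^3(k\tau)}{\alpha^2}\Big)\ \text{ if }\delta=0 .$$

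For comparison, consider a two-state chain that switches with probability $1/\tau$, for large $\tau$. The allocation of [1] gives each release a budget of order $\alpha/\tau$, and hence MSE of order $\tau^2/\alpha^2$.

## 5 Bounding the Error from Below

### 5.1 Arbitrary Mechanisms

**Theorem 6.** *Let $T$ and $n$ exceed an absolute constant. In each case below, there is a stationary three-state chain for which the bound holds for every $(\alpha,\delta)$-DP$_{\mathcal T}$ mechanism, online or offline.*

*(a) If $n\ge T$, $\alpha\ge T^{-1/2}$ and $\delta\le\alpha^2/4$, then*
$$\mathrm{MSE}=\Omega\big(\log^2T\cdot\min\{\log T,\log(1/\delta)\}/\alpha^2\big).$$

*(b) If $\delta\le\min\{\alpha^2,e^{-8}\}$, then*
$$\mathrm{MSE}=\Omega\big(\min\{n,\ T/\alpha,\ \log(1/\delta)/\alpha\}\big).$$

Here $\log(1/0)=\infty$. Adding unused states extends both bounds to every $k\ge3$. Part (b) uses the idle and active users of Example 1.

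### 5.2 Independent Releases

**Theorem 7.** *Let $T$ exceed an absolute constant, and let $n\ge T/\alpha$. Suppose that each release depends only on the current data and on fresh coins. If the mechanism is $(\alpha,\delta)$-DP$_{\mathcal T}$ for the two-state model in which nobody moves, then $\mathrm{MSE}=\Omega(T^2/\alpha^2)$ for $\delta=0$, and $\mathrm{MSE}=\Omega(T/\alpha^2)$ for $\delta\le\alpha^2/4$.*

The first bound is attained by Laplace noise of scale $2T/\alpha$. Together with Theorems 3, 4 and 6, this establishes Table 1.

### 5.3 Discussion

The chains in Theorem 6 have a parameter $p$ and mixing time $O(1/p)$, and the proofs examine only the first $T$ outputs. We may therefore apply them to infinite streams, with $T=\lfloor p^{-1/3}\rfloor$ in (a) and $T=\lfloor2^{-20}/p\rfloor$ in (b). This shows that Theorem 5 is optimal for fixed $k\ge3$ and $\alpha$, large $\tau$ and $n\ge\tau/\alpha$, both when $\delta=0$ and when $\tau^{-O(1)}\le\delta\le\alpha^2/4$.

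Our optimality statements concern the worst-case chain, and a particular chain may allow less noise. We have not optimized the constants or the powers of $k$, and we have not evaluated the mechanisms experimentally.

## 6 Related Work

The privacy notion and the release problem come from Cao et al. [1]. We also reuse their leakage recursion, on blocks of time points, in Theorem 5. DP$_{\mathcal T}$ is an instance of Pufferfish privacy [4]. Song et al. [5] gave Pufferfish mechanisms for Markov chains, and Bai et al. [9] studied composition. Any calibration that ends by adding independent noise to each count is subject to Theorem 7. Noise that matches the autocorrelation of the data was proposed in [10], and dummy locations go back at least to [11].

Our decomposition generalizes the binary tree mechanism [2], [3]. A deterministic chain is a forest on its cells, and Bernardini et al. [12] obtained polylogarithmic error for counting on trees through heavy paths. Their work is the closest analogue of Theorems 1 and 2. A random chain poses a further difficulty, because it has exponentially many paths and their fluctuations must also be hidden. Representing a chain by stacks of random moves is a standard device; see [13].

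Theorem 6(a) is a reduction from continual counting. It uses the lower bound of Harrison and Leeman [7]; see also [14], [15]. Theorem 6(b) is a packing argument in the spirit of [16], with a packing that depends on the random data.

## 7 Conclusions

The linear loss of accuracy under strong temporal correlation is a consequence of releasing data independently. For Markov data, the optimal error is logarithmic in $T$ under approximate privacy and of order $\sqrt T$ under pure privacy. For homogeneous chains, the pure rate requires no knowledge of the transition matrices. The main remaining question is whether, for fixed $k$ and $\delta>0$, polylogarithmic error is also possible without that knowledge.

## References

[1] Y. Cao, M. Yoshikawa, Y. Xiao, L. Xiong. Quantifying differential privacy in continuous data release under temporal correlations. *IEEE TKDE*, 2019. arXiv:1711.11436.

[2] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

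[3] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[4] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 2014.

[5] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.

[6] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, F.-Y. Yu. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402.

[7] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

[8] B. Yang, I. Sato, H. Nakagawa. Bayesian differential privacy on correlated data. *SIGMOD*, 2015.

[9] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718.

[10] H. Wang, Z. Xu. CTS-DP: Publishing correlated time-series data via differential privacy. *Knowledge-Based Systems*, 2017.

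[11] H. Kido, Y. Yanagisawa, T. Satoh. An anonymous communication technique using dummies for location-based services. *ICPS*, 2005.

[12] G. Bernardini, P. Bille, I. L. Gørtz, T. A. Steiner. Differentially private substring and document counting with near-optimal error. arXiv:2412.13813.

[13] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[14] M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.

[15] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[16] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[17] R. B. Kellogg, A. B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra Appl.*, 1978.

[18] S. R. Garcia, J. Mashreghi, W. T. Ross. *Introduction to Model Spaces and their Operators*. Cambridge University Press, 2016.

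[19] P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

## Appendix A: Proof of Theorem 1

Start one level-$j$ segment at each cell of $S_j$. By induction on time, $\ell(v)$ is the expected number of segments that start at $v$ or arrive there.

If $v\notin S_{j+1}$, all these segments contain $v$, and $\ell(v)<2$. If $v\in S_{j+1}$, they all exit at $v$, and none contains it. This proves the displayed inequality.

Each segment has at most one exit, so
$$2|S_{j+1}|\le\sum_{v\in S_{j+1}}\ell(v)\le|S_j| .$$
Since $|S_1|=kw$, the bound on $L$ follows. ∎

## Appendix B: Proof of Theorem 2

**Stacks.** For each $j$ and $u\in S_j$, draw an infinite stack $W_{j,u,1},W_{j,u,2},\dots$ of level-$j$ segments from $u$. All entries are independent of each other and of the counts. Then $F$ has the law of
$$F_W(N)=\sum_{j,u}\ \sum_{i=1}^{N_{j,u}}\mathbf 1_{W_{j,u,i}} .$$

Fix a cell $v$, and build a path $Y$ as follows. Take the top segment of stack $(1,v)$. If it exits at $u$, continue with the top segment of stack $(2,u)$, and so on. By the strong Markov property, $Y$ is a run from $v$. Let $\xi$ be the indicator vector of the stacks used. It has at most $L$ ones and is a function of $W$ alone.

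Let $W'$ be obtained by removing the used top segments. A given path determines its own decomposition. Hence the event that $Y$ equals this path fixes certain top entries and imposes no condition on any other entry. It follows that $W'$ has the law of $W$ and is independent of $Y$. Since
$$F_W(N+\xi)=F_{W'}(N)+\mathbf 1_Y ,$$
the left side has the law of $F$ plus an independent run.

We now condition on $W$, which fixes both $F_W$ and $\xi$. By post-processing, it suffices to compare $N+\xi$ with $N$ for a fixed $\xi$.

**Rule (b).** For every integer vector $x$, we have $\Pr[N+\xi=x]\le e^{\epsilon}\Pr[N=x]$. Thus $N+\xi\preceq_\epsilon N$.

**Rule (a).** The privacy loss between $G+\xi$ and $G$ is Gaussian, with variance at most $L/\sigma^2$ and mean at most $L/(2\sigma^2)\le\epsilon/2$. It exceeds $\epsilon$ with probability at most $e^{-\epsilon^2\sigma^2/(8L)}=\delta/4$. Hence $G+\xi\approx_{\epsilon,\delta/4}G$.

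View $N$ as a function of $G$. Then $N(G+\xi)=N(G)+\xi$ unless a used coordinate of $G$ is below $-B$. This has probability at most $Le^{-B^2/(2\sigma^2)}=\delta/4$. Since $(1+e)\delta/4\le\delta$, we obtain $N+\xi\approx_{\epsilon,\delta}N$.

**Variance.** A stack whose segments contain a given cell with probability $p$ contributes variance $p(1-p)\mathbb EN+p^2\operatorname{Var}N$ to that cell. By Theorem 1, the total is at most $2L(\mathbb EN+\operatorname{Var}N)$. Under rule (a), $|N-B|\le|G|+1$ and $B\le\sigma^2$, so this is $O(L\sigma^2)$. Under rule (b), it is $O(L^3/\epsilon^2)$. ∎

## Appendix C: Proofs of Lemma 1 and Corollary 1

**Lemma 1.** Let $Y'$ be an independent copy of $Y$, and put $\Delta=\mathbf 1_Y-\mathbf 1_{Y'}$. Then $\mathbb E\Delta=0$ and $\|\Delta\|_2^2\le2w$. If $\gamma$ is the density of the Gaussian summand, Jensen's inequality gives, for every $z$,
$$\mathbb E\gamma(z-\Delta)=\gamma(z)\,\mathbb E\exp\!\Big(\frac\epsilon w\big(\langle z,\Delta\rangle-\tfrac12\|\Delta\|_2^2\big)\Big)\ge e^{-\epsilon}\gamma(z).$$
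Therefore
$$Z\preceq_\epsilon Z+\mathbf 1_Y-\mathbf 1_{Y'}\preceq_\epsilon Z+\mathbf 1_Y .\qquad∎$$

**Corollary 1.** For $\delta>0$, sum independent noises from Theorem 2(a), one for each chain. Remove the at most four runs one at a time, take mixtures, and rescale $\epsilon$ and $\delta$ by constants.

For $\delta=0$, use for each chain the difference of two independent noises from Theorem 2(b), with parameter $\epsilon/8$. The first copy hides an added run, and the negated copy hides a subtracted run. Thus $Z\pm\mathbf 1_Y\preceq_{\epsilon/2}Z$. Add Gaussian noise of variance $2w/\epsilon$ and apply Lemma 1. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

**Theorem 3.** Let $X\sim\nu_{t,a}$. If $t=1$, it is a forward run. Otherwise, given $X_{t-1}$, it consists of a forward run from $(t,a)$ and an independent backward run from $(t-1,X_{t-1})$. So $X$ is composite for the two chains of the model.

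Apply Corollary 1 with $K=2$, $w=T$ and parameters $(\alpha/2,\delta/3)$. For $Y\sim\nu_{t,b}$, both $Z+\mathbf 1_X$ and $Z+\mathbf 1_Y$ are $(\alpha/2,\delta/3)$-close to $Z$. They are therefore $(\alpha,\delta)$-close to each other. The other users only add a fixed vector. ∎

**Corollary 2.** Take a balanced binary search tree on $[T]$, and let $I_m$ be the interval formed by the subtree of node $m$. For every state $b$ possible at time $m$, condition the Markov chain on $X_m=b$. Put two chains in the family: its forward chain on $I_m\cap[1,m]$ and its backward chain on $I_m\cap(m,T]$. Then $K=O(k\log T)$.

Every interval $[t_1,t_2]$ contains a node $m$ with $[t_1,t_2]\subseteq I_m$. Given the states at $t_1,m,t_2$, the path on this interval consists of at most two independent runs from the family.

Let $t_-$ and $t_+$ be the nearest known times before and after $t$, using $1$ or $T$ if there is none. Given the known states, the path outside $[t_-,t_+]$ is independent of the path inside. Splitting the inside into $[t_-,t-1]$ and $[t,t_+]$ shows that it is composite, for each value of $X_t$. Corollary 1 now applies as above. ∎

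## Appendix E: Proof of Theorem 4

We first locate the eigenvalues of a transition matrix, and then control sums against its powers.

**Lemma 2.** *Let $\lambda$ be an eigenvalue of a nonnegative $k\times k$ matrix $Q$ of spectral radius at most 1. There is a root of unity $\omega$ of order at most $2k$ with $|\lambda-\omega|\le3k(1-|\lambda|)$.*

*Proof.* For real $\lambda$, take $\omega=\pm1$. This covers $k=2$. For $k\ge3$, we use the Dmitriev–Dynkin inequality (see [17]): every eigenvalue $\mu$ of such a matrix satisfies
$$\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/k)\le1 .$$

By Dirichlet's approximation theorem, some $q\le2k$ has $\lambda^q=Re^{i\theta}$ with $R=|\lambda|^q$ and $|\theta|\le\pi/k$. Applied to $Q^q$, the inequality reads $R\cos(\pi/k-|\theta|)\le\cos(\pi/k)$. Also,
$$\cos(\tfrac\pi k-|\theta|)-\cos\tfrac\pi k=2\sin\tfrac{|\theta|}2\,\sin(\tfrac\pi k-\tfrac{|\theta|}2)\ge\frac{2|\theta|}{\pi k}.$$
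So $R|\theta|\le\frac{\pi k}2(1-R)$. Adding $(1-R)|\theta|\le\frac\pi k(1-R)$ gives
$$|\theta|\le2k(1-R)\le2kq(1-|\lambda|).$$
Take $\omega=e^{-i\theta/q}\lambda/|\lambda|$. Then $\omega^q=1$ and $|\lambda-\omega|\le1-|\lambda|+|\theta|/q$. ∎

**Lemma 3.** *Let $Q$ be a nonnegative $k\times k$ matrix of spectral radius less than 1. Let $u(t)=x^\top Q^tx'$ for $t\ge0$, where $x,x'\in\mathbb R^k$. Let $y$ be a finitely supported sequence with*
$$\Big|\sum_{t\in I}y(t)\omega^t\Big|\le\min\{A\sqrt{|I|},\,A'\}\tag{1}$$
*for all intervals $I$ and all roots of unity $\omega$ of order at most $2k$. Then*
$$\Big|\sum_ty(t)u(t)\Big|=O\big(\min\{k^{5/2}A\|u\|_2,\ k^4A'\|u\|_\infty\}\big).$$

*Proof.* Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues with multiplicity, and put $d_i=1-|\lambda_i|$. Write $\lambda_i^t=\omega^t(\lambda_i/\omega)^t$ with $\omega$ from Lemma 2. Summation by parts and Jensen's inequality give, for every shift $t_0\ge0$,
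$$\Big|\sum_{t\ge0}y(t_0+t)\lambda_i^t\Big|\le3kd_i\sum_{t\ge0}|\lambda_i|^t\min\{A\sqrt{t+1},A'\}\le3k\min\{Ad_i^{-1/2},A'\}.\tag{2}$$

Identify sequences with their generating functions. The function of $u$ is a polynomial of degree less than $k$ divided by $\prod_i(1-\lambda_iz)$. This space of functions has the $\ell_2$-orthonormal Takenaka–Malmquist basis [18]
$$\phi_i(z)=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\,B_i(z),\qquad B_i(z)=\prod_{j<i}\frac{z-\bar\lambda_j}{1-\lambda_jz}.$$

Hardy's inequality [19] bounds $\sum_m|a_m|/(m+1)$ by $\pi$ times the mean of $|\sum_m a_mz^m|$ on the unit circle. The mean of $|B_i'|$ there is $i-1$. So the coefficients of $B_i$ have absolute sum at most $1+\pi(i-1)\le4k$. Thus $\phi_i$ is a combination of shifts of the sequence $(\lambda_i^t)$, with total absolute weight $O(k\sqrt{d_i})$. Using (2), we obtain
$$\Big|\sum_ty(t)\phi_i(t)\Big|=O\big(k^2\min\{A,A'\sqrt{d_i}\}\big),\qquad\|\phi_i\|_1=O(k/\sqrt{d_i}).$$

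Write $u=\sum_ic_i\phi_i$. The two claimed bounds follow from $\sum_i|c_i|\le\sqrt k\|u\|_2$ and $|c_i|\le\|u\|_\infty\|\phi_i\|_1$. ∎

**Reduction to an exponential moment.** Let $Z$ be the noise of Algorithm 3. It suffices to prove $Z\pm\mathbf 1_Y\preceq_\epsilon Z$ for every run $Y$ of every homogeneous chain. Indeed, a whole trajectory $X$ then satisfies $Z\pm\mathbf 1_X\preceq_{2\epsilon}Z$. Lemma 1 gives $Z\preceq_{4\epsilon}Z+\mathbf 1_X$, so the leakage is at most $6\epsilon=\alpha$.

The density $f$ of $Z$ is smooth and positive. It is log-concave, since $Z$ is a sum of independent log-concave vectors. Fix $z$ and put $g=-\nabla\log f(z)$. By concavity,
$$\mathbb Ef(z\mp\mathbf 1_Y)\le f(z)\,\mathbb Ee^{\pm\langle g,\mathbf 1_Y\rangle}.$$

If a set $\Gamma$ of cells shares a Laplace variable of scale $s_j$, then $f(z+c\mathbf 1_\Gamma)\le e^{|c|/s_j}f(z)$ for all real $c$. Hence $|\langle g,\mathbf 1_\Gamma\rangle|\le1/s_j$. Every interval splits into dyadic intervals, at most two of each length. Summing over these and over residue classes shows that each sequence $g(\cdot,b)$, extended by zero, satisfies (1) with
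$$A=O(k/s),\qquad A'=O(k\log T/s').$$

Condition (1) is invariant under negation, shifts and time reversal. So it remains to prove $\mathbb Ee^{\langle g,\mathbf 1_Y\rangle}\le e^\epsilon$ for a forward run.

**Mean and variance.** Let the run start at $(t_0,a)$ and use the matrix $P$. Continue it forever, and write its states as $Y_0=a,Y_1,\dots$. Put $\rho=1-1/(2T)$, $Q=\rho P$, and
$$y(t,b)=\rho^{-t}g(t_0+t,b),\qquad U(t,b)=\rho^t\,\mathbf 1[Y_t=b].$$
Then $\langle g,\mathbf 1_Y\rangle=\langle y,U\rangle$ and $\|U\|_2^2\le2T$. The weights $\rho^{-t}$ increase and are at most 2 for $t\le T$. By summation by parts, $y(\cdot,b)$ satisfies (1) with $A$ and $A'$ doubled.

Let $H(t_0,a)=\mathbb E\langle y,U\rangle$. Since $\mathbb EU(t,b)=Q^t(a,b)\in[0,1]$, Lemma 3 gives $|H(t_0,a)|=O(k^5A')$. For large $C$, this is at most $\epsilon/4$ at every starting cell.

Let $U_i$ be the $i$th difference of the Doob martingale of $U$. It vanishes before time $i$. With $e_b$ denoting a standard basis vector,
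$$U_i(i+t,b)=\rho^i\big(e_{Y_i}^\top-e_{Y_{i-1}}^\top P\big)Q^te_b .$$
Put $\Delta_i=\langle y,U_i\rangle$. Lemma 3 and Cauchy–Schwarz over $b$ give $|\Delta_i|=O(k^3A\|U_i\|_2)$. By orthogonality, $\sum_i\mathbb E\|U_i\|_2^2\le2T$. Hence, for large $C$,
$$\sum_i\mathbb E\Delta_i^2=O(k^8T/s^2)\le\epsilon/8\tag{3}$$
from every starting cell.

**Exponential moment.** By the Markov property,
$$\Delta_i=H(t_0+i,Y_i)-\mathbb E[H(t_0+i,Y_i)\mid Y_{i-1}],$$
where $H=0$ after time $T$. So $|\Delta_i|\le1/2$, and $v_i=\mathbb E[\Delta_i^2\mid Y_{i-1}]$ depends only on the cell occupied at step $i-1$.

Let $V=\sum_iv_i$, and let $\kappa<\infty$ be the maximum of $\mathbb Ee^{4V}$ over starting cells. Following Khas'minskii's classical argument, we use
$$e^{4V}\le1+\sum_i4v_i\,e^{4(v_i+v_{i+1}+\cdots)}.$$
The Markov property and (3) give $\kappa\le1+\epsilon\kappa/2$. Thus $\kappa\le e^\epsilon$.

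Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $\mathbb E\exp(2\sum_i\Delta_i-4V)\le1$. By Cauchy–Schwarz, $\mathbb E\exp(\sum_i\Delta_i)\le\sqrt\kappa$. Therefore $\mathbb Ee^{\langle g,\mathbf 1_Y\rangle}\le e^{\epsilon/4+\epsilon/2}\le e^\epsilon$.

**Error.** Each cell receives at most $2k$ Laplace variables of each scale $s_j$. Its variance is $O(ks^2+ks'^2\log T+T/\epsilon)$, as claimed. ∎

## Appendix F: Proof of Theorem 5

**Case $\delta>0$.** Two independent runs started at the same time occupy the same state after $\tau$ steps with probability
$$\sum_cp_cp'_c\ge\sum_c\min(p_c,p'_c)^2\ge\frac1{4k},$$
where $p$ and $p'$ are their laws at that time. So they meet within $w=\tau\lceil4k\ln(1/\delta)\rceil$ steps, except with probability $\delta$.

Cut time into blocks of length $w$. For each window of three consecutive blocks, take the forward and backward chains restricted to that window. Let $Z$ be the noise of Corollary 1 for this family, with $K=6$. The noise for each window can be drawn when the window begins.

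Let $X\sim\nu_{t,a}$ and $Y\sim\nu_{t,b}$ be independent. Choose a window $I$ containing all positive times within distance $w$ of $t$. Exchange the forward tails of $X$ and $Y$ after their first meeting, and do the same backward. By the strong Markov property, the resulting pair $(X',Y')$ has the law of $(X,Y)$. Except with probability $2\delta$, we have $Y'=X$ outside $I$. In that case,
$$\mathbf 1_X+\mathbf 1_{Y|I}=\mathbf 1_{X'|I}+\mathbf 1_{Y'} .$$
The restrictions $X|I$ and $Y|I$ are composite. Hence
$$Z+\mathbf 1_X\approx_{\epsilon,\delta}Z+\mathbf 1_X+\mathbf 1_{Y|I}\approx_{0,2\delta}Z+\mathbf 1_{X|I}+\mathbf 1_Y\approx_{\epsilon,\delta}Z+\mathbf 1_Y .$$
Rescaling $\epsilon$ and $\delta$ by constants proves the claim.

**Case $\delta=0$.** Cut time into blocks of length $\tau$. For each block and state $c$, take two chains on the block:

- the forward chain conditioned to reach $c$ just after the block;
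- the backward chain conditioned to reach $c$ just before the block.

These conditioned processes are Markov chains. Rows from which $c$ is unreachable are chosen arbitrarily, and the first block uses its unconditioned backward chain. Give each block $j$ independent noise from Corollary 1, with $K=2k$ and $\epsilon=\alpha/14$. Let $f_j$ be its density.

Fix the outputs of a finite initial sequence of blocks that includes time $t$, and subtract the other users' counts. For a block $j$ after the one containing $t$, define $\beta_j(c)$ as follows. It is the density of the outputs from block $j$ onward, given that the block starts in state $c$, divided by their density under noise alone. Then
$$\beta_j(c)=\sum_{c'}P_j(c,c')\,\kappa_j(c,c')\,\beta_{j+1}(c').$$
Here $P_j$ is the $\tau$-step matrix, and $\beta=1$ after the last block. The factor $\kappa_j(c,c')$ is the output density of block $j$ given $c$ and $c'$, divided by $f_j$. By Corollary 1, it lies in $[e^{-\epsilon},e^\epsilon]$.

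Let $x_j=\ln(\max\beta_j/\min\beta_j)$. The rows of $P_j$ are within total variation distance $1/2$. So, whenever $x_{j+1}\le1$,
$$x_j\le2\epsilon+\ln\frac{1+e^{x_{j+1}}}2\le2\epsilon+\frac58x_{j+1}.$$
By induction, $x_j\le6\epsilon$. The same bound holds backward.

Given $X_t$ and the two states adjacent to its block, the path in that block is composite. This block therefore contributes at most $2\epsilon$, and the total leakage is at most $14\epsilon=\alpha$. The bound is uniform in the number of blocks, so it extends to the infinite output by the monotone class theorem. ∎

## Appendix G: Proof of Theorem 6

**Part (a).** We use the following special case of [7, Theorem 1]. Suppose that $\delta\le\min\{\alpha,1/4\}$ and that $\alpha T$ exceeds an absolute constant. Then every $(\alpha,\delta)$-DP algorithm for the prefix sums of $x\in\{0,1\}^T$ has worst-case mean squared error
$$\Omega\Big(\alpha^{-2}\log^2(\alpha T)\big(1+\min\{\log(\alpha T),\log(\alpha/\delta)\}\big)\Big).$$

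Take a chain on $\{1,2,3\}$ with $0<p\le T^{-3}$. State 1 moves to 2 with probability $p$, state 2 always moves to 3, and state 3 moves to 1 with probability $p$. Otherwise the state is unchanged. The stationary law is proportional to $(1,p,1)$, and the backward chain is the same with states 1 and 3 exchanged.

Except with probability $Tp$, a sample of $\nu_{t,1}$ stays in state 1 throughout $[T]$. Except with the same probability, a sample of $\nu_{t,2}$ is in state 1 exactly at the times before $t$.

Given $x$, draw the trajectory of user $t\le T$ from $\nu_{t,1+x_t}$, and keep all other users in state 1. Run $\mathcal M$, and report $n$ minus its count for state 1 at each time. By Definition 2, this algorithm is $(\alpha,\delta)$-DP in $x$.

The quantities it estimates differ from the prefix sums by at most the number of exceptional users. That number has second moment at most $T^2p+(T^2p)^2\le2/T$. So the algorithm has mean squared error at most $2\,\mathrm{MSE}(\mathcal M)+4/T$. The claim follows because $\alpha T\ge\sqrt T$ and $\alpha/\delta\ge\delta^{-1/2}$.

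**Part (b).** A user is idle or active, and switches between the two with probability $p\le2^{-20}/T$ at each step. An idle user has state $0$. An active user has a fresh uniform sign $\pm1$ at each step. This chain is reversible, with stationary probabilities $\frac12,\frac14,\frac14$. Assume $T\ge256$ and $n\ge2^{20}$, and set
$$m=\Big\lfloor\min\Big\{\frac n{2^{20}},\ \frac T{128\alpha},\ \frac{\ln(1/\delta)}{8\alpha}\Big\}\Big\rfloor\ge1 .$$

Let $y\in\mathbb R^T$ be the released count of state $+1$ minus that of state $-1$. It estimates $\sum_iX^i$. For a set $J$ of $m$ users, define the event
$$E_J=\Big\{\big\|y-\textstyle\sum_{i\notin J}X^i\big\|_2^2\le mT/600\Big\}.$$
Let $\Pr$ be the law under which all users start active and move independently. Let $\Pr_J$ be the law under which the users in $J$ start idle instead.

Suppose that $\Pr_J[E_J]\ge1/2$ for every $J$. The event $E_J$ involves only the output and the users outside $J$. We may therefore apply Definition 2 to the members of $J$ one at a time, which gives
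$$\Pr\nolimits_J[E_J]\le e^{\alpha m}\Pr[E_J]+me^{\alpha m}\delta .$$
The last term is at most $e^{2\alpha m}\delta/\alpha\le\delta^{1/4}<1/4$. Hence $\Pr[E_J]\ge e^{-\alpha m}/4$.

Choose $J$ and $J'$ independently and uniformly. Conditioning on the data and the output, and applying Jensen's inequality, gives $\Pr[E_J\cap E_{J'}]\ge e^{-2\alpha m}/16$. On this event, the vector
$$R=\sum_{i\in J}X^i-\sum_{i\in J'}X^i$$
satisfies $\|R\|_2^2\le mT/150$. We bound the probability of this inequality in three steps.

1. We have $|J\cap J'|\ge m/2$ with probability at most $2^m(m/n)^{m/2}\le2^{-9m}$. Otherwise, fix $m$ users in the symmetric difference of $J$ and $J'$.
2. At least half of these users become idle during $[T]$ with probability at most $2^m(pT)^{m/2}\le2^{-9m}$.
3. Otherwise, condition on $J$, $J'$ and all activity patterns. The coordinates $R_t$ are then independent sums of at least $m/2$ uniform signs. The Paley–Zygmund inequality gives $\Pr[R_t^2\ge m/8]\ge3/16$. By Hoeffding's inequality, this happens at $T/16$ or more times, except with probability $e^{-T/32}$. In that case $\|R\|_2^2\ge mT/128$.

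Consequently,
$$e^{-2\alpha m}/16\le2\cdot2^{-9m}+e^{-T/32}.$$
Since $\alpha\le1$, $2\alpha m\le T/64$ and $T\ge256$, each term on the right is less than $e^{-2\alpha m}/32$. This is a contradiction.

So some $J$ has $\Pr_J[E_J]<1/2$. Under $\Pr_J$,
$$\mathbb E\Big\|y-\sum_{i\notin J}X^i\Big\|_2^2\ge\frac{mT}{1200},\qquad\mathbb E\Big\|\sum_{i\in J}X^i\Big\|_2^2\le mT\cdot pT\le\frac{mT}{2^{20}}.$$
The triangle inequality gives $\mathbb E\|y-\sum_iX^i\|_2^2\ge mT/1600$. The left side is at most $4T\cdot\mathrm{MSE}(\mathcal M)$, so $\mathrm{MSE}(\mathcal M)\ge m/6400$. ∎

## Appendix H: Proof of Theorem 7

Let $\mu_{t,m}$ be the law of release $t$ when the first $m$ users are in state 1 and the rest are in state 2. Privacy says that the product laws $\bigotimes_t\mu_{t,m}$ and $\bigotimes_t\mu_{t,m+1}$ are $(\alpha,\delta)$-close.

Suppose that $\mathrm{MSE}\le R^2/16$ for an integer $1\le R\le n$. Thresholding the first count at $R/2$ then distinguishes $\mu_{t,0}$ from $\mu_{t,R}$, with both error probabilities at most $1/4$.

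For $\delta=0$, these two laws have max-divergence at least $\ln3>1$. Max-divergence is additive over products and satisfies the triangle inequality. Hence $T\le\alpha R$.

For $\delta\le\alpha^2/4$, we use the squared Hellinger distance $d^2(\mu,\mu')=1-\int\sqrt{\mu\mu'}$. Wherever $\mu\ge\mu'$,
$$(\sqrt\mu-\sqrt{\mu'})^2\le2(\mu-e^\alpha\mu')_++O(\alpha^2)\mu' .$$
So $(\alpha,\delta)$-close laws have $d^2=O(\alpha^2)$. Also, $d^2$ is at most their total variation distance, which is at most $(e^\alpha-1+2\delta)/(e^\alpha+1)<0.6$. Since $1-d^2$ is multiplicative over products,
$$\sum_td^2(\mu_{t,m},\mu_{t,m+1})=O(\alpha^2).$$
The triangle inequality and Cauchy–Schwarz now give
$$\Omega(T)\le\sum_td^2(\mu_{t,0},\mu_{t,R})=O(R^2\alpha^2).$$

Taking $R=\lfloor T/(2\alpha)\rfloor$ in the first case, or $R=\lfloor c\sqrt T/\alpha\rfloor$ for a small constant $c>0$ in the second, gives a contradiction. Hence $\mathrm{MSE}>R^2/16$ for these values of $R$. ∎
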